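# Equilibria of Uniform Transfer Security Games from a Single Equation

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A firm on a shared computer network can pay to keep intruders out of its own machines, but it remains exposed to intruders who enter through a careless neighbor. The more such neighbors it has, the less its own protection is worth. Kunreuther and Heal [7] modeled decisions of this kind as *interdependent security (IDS)* games, and Kearns and Ortiz [6] studied the computation of their Nash equilibria (NE).

The main result of [6], Theorem 5 there, concerns *uniform transfer* games, in which each player endangers all the others equally. It states that the algorithm **UniformTransferIDSNash** finds all exact NE of such a game in polynomial time, assuming that the risk parameters are positive and that roots can be extracted. The theorem rests on two lemmas, whose proofs are omitted in [6]. An Ordering Lemma, which extends a proposition of Heal and Kunreuther [4], compares the players in pairs. A Partial Investment Lemma solves the indifference conditions of the players who randomize. Chan and Ortiz [2] later computed the NE that satisfy certain ordering constraints in a more general model, and Chan, Ceyko and Ortiz [1] computed all NE for a class of related games with a strategic attacker.

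In this paper we prove the theorem of [6], under the same assumptions, from one identity. The identity yields two facts:

- In equilibrium, each player's strategy is an explicit function of a single number, the overall safety of the population.
- That number solves an equation whose two sides are piecewise monomials.

No pairwise comparison of players and no system of indifference equations is needed. As a by-product, the two nested loops of the algorithm can be replaced by one sweep, and the quadratic bound of [6] on the number of connected sets of NE can be replaced by a sharp linear bound on the number of components.

Writing a strategy in terms of an aggregate that includes the player's own contribution is the *replacement function* method for aggregative games, which goes back to Selten [8]; see Cornes and Hartley [3]. The aggregate we use already appears in [6], where it is combined with the one-dimensional search of Kearns and Mansour [5] to obtain *approximate* NE. Our contribution is the observation that its replacement function is single-valued and explicit, so that it gives all the exact NE as well.

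## 2 Definitions

Each of $n$ players decides whether to invest in security. Player $i$ pays $C_i>0$ to invest and loses $L_i>0$ if a bad event reaches her. If she does not invest, she suffers the event directly with probability $p_i$, and she transfers it to any given other player with probability $\delta_i<1$. As in [6], we assume throughout that $p_i>0$ and $\delta_i>0$. Zero values are handled by a reduction at the end of Section 3.1.

Let $x_i\in[0,1]$ be the probability that player $i$ invests. Define her *safety factor* and the *overall safety* by

$$e_i=1-(1-x_i)\delta_i,\qquad \mathcal S(\vec x)=\prod_{i=1}^n e_i .$$

The expected cost to player $i$, which is Equation (1) of [6] with its terms collected, is

$$M_i(\vec x)=x_iC_i+L_i\Big[1-\big(1-(1-x_i)p_i\big)\prod_{j\ne i}e_j\Big]. \tag{1}$$

The profile $\vec x$ is a NE if each $x_i$ minimizes $M_i$ with the other coordinates fixed. Its *pattern* is the partition $(I,N,P)$ of the players into those with $x_i=1$, those with $x_i=0$, and those with $0<x_i<1$.

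Each player has two *thresholds* $0<\ell_i<r_i$, and we write $w_i$ for the affine map sending them to $0$ and $1$:

$$r_i=\frac{C_i}{p_iL_i},\qquad \ell_i=(1-\delta_i)r_i,\qquad w_i(t)=\frac{t-\ell_i}{r_i-\ell_i}.$$

As in [6], running times count arithmetic operations, comparisons and extractions of $m$th roots at unit cost.

## 3 Algorithms

We begin by describing all NE in terms of one variable. For $t>0$, define the profile $\vec\xi(t)$ by

$$\xi_i(t)=\begin{cases}0 & \text{if } t\le \ell_i,\\ w_i(t) & \text{if } \ell_i<t<r_i,\\ 1 & \text{if } r_i\le t,\end{cases} \tag{2}$$

and let $F(t)=\mathcal S(\vec\xi(t))$.

**Lemma 1** *(Projection Lemma) The map $t\mapsto\vec\xi(t)$ is a bijection from the fixed points of $F$ onto the NE, with inverse $\mathcal S$.*

*Proof.* Fix $\vec x$ and write $\mathcal S=\mathcal S(\vec x)$. The cost (1) is affine in $x_i$, with slope

$$C_i-p_iL_i\,\frac{\mathcal S}{e_i}=\frac{p_iL_i}{e_i}\,\big(r_ie_i-\mathcal S\big). \tag{3}$$

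So $x_i$ is a best response exactly when $r_ie_i=\mathcal S$, or $r_ie_i>\mathcal S$ and $x_i=0$, or $r_ie_i<\mathcal S$ and $x_i=1$. Since $r_ie_i=\ell_i+x_i(r_i-\ell_i)$, this says that $r_ie_i$ is the point of $[\ell_i,r_i]$ nearest to $\mathcal S$, that is, $x_i=\xi_i(\mathcal S)$. Hence $\vec x$ is a NE if and only if $\vec x=\vec\xi(\mathcal S(\vec x))$.

If $\vec x$ satisfies this condition, then $t=\mathcal S(\vec x)$ is a fixed point of $F$. Conversely, if $t$ is a fixed point, then $\vec x=\vec\xi(t)$ has $\mathcal S(\vec x)=t$ and satisfies the condition. ∎

In the three cases of (2), the factor $e_i$ equals $1-\delta_i$, $t/r_i$ and $1$ respectively. So when $\vec\xi(t)$ has pattern $(I,N,P)$, we have $F(t)=c\,t^{|P|}$, and the equation $F(t)=t$ reads

$$c\,t^{|P|-1}=1,\qquad\text{where } c=\prod_{k\in N}(1-\delta_k)\Big/\prod_{j\in P}r_j . \tag{4}$$

### 3.1 Computing All Equilibria

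Figure 1 gives the algorithm of [6] in our notation.¹

---

Algorithm **UniformTransferIDSNash**

1. List the players by nonincreasing $r_i$.
2. For each initial segment $A$ of this list, including the empty one:

   (a) List the players of $A$ by nonincreasing $\ell_i$.

   (b) For each initial segment $N$ of the second list, including the empty one, call **TestNash** with $I=\{1,\dots,n\}\setminus A$, this $N$, and $P=A\setminus N$.

Subroutine **TestNash**$(I,N,P)$

1. Set $x_i=1$ on $I$ and $x_k=0$ on $N$. Let $c$ be as in (4), and let
$$V=\{t>0:\ t\ge r_i\text{ for all } i\in I,\ \ t\le\ell_k\text{ for all }k\in N\}.$$
2. If $P=\{j\}$, let $U'=w_j(V)\cap(0,1)$. If $c=1$ and $U'\neq\emptyset$, output the set of profiles obtained by letting $x_j$ range over $U'$.
3. If $|P|\ne1$, let $E=c^{-1/(|P|-1)}$ and set $x_j=w_j(E)$ for $j\in P$. If these values all lie in $(0,1)$ and $\vec x$ is a NE, output $\{\vec x\}$.

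---

Figure 1: The algorithm of Kearns and Ortiz.

**Theorem 2** *(Kearns and Ortiz [6, Theorem 5]) For a uniform transfer IDS game with positive parameters, Algorithm* **UniformTransferIDSNash** *outputs connected sets whose union is exactly the set of NE. It uses $O(n^3)$ operations, root extractions included.*

*Proof.* By Lemma 1, every NE has the form $\vec\xi(t)$. In its pattern, $N\cup P=\{i:r_i>t\}$ is an initial segment of the first list, and $N=\{i:\ell_i\ge t\}$ is an initial segment of the second, however ties are broken. So the pattern of every NE is tested.

Each test outputs exactly the NE with the given pattern. Indeed, by Lemma 1 and (2), these are the profiles $\vec\xi(t)$ for which $t\in V$, $w_j(t)\in(0,1)$ for all $j\in P$, and (4) holds. If $|P|=1$, then (4) just says $c=1$, and this is the set in step 2. Otherwise (4) forces $t=E$, and step 3 checks the only candidate.

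Each output is a point or a line segment, and so is connected. There are $n+1$ sorts of the second kind and $\sum_{k=0}^n(k+1)=n(n+3)/2+1$ tests. Each test takes $O(n)$ operations, since checking a NE means checking the signs of the $n$ slopes (3). ∎

This completes the proof of the main result. We add three remarks.

*The output sets.* The proof also gives the counts noted in [6]. There are at most $n(n+3)/2+1$ output sets, and in a segment only one player randomizes. At most $n$ of the sets come from step 2, one for each player $j$. Indeed, the sets $N=\{k:\ell_k\ge t\}$ are nested, so at most one of them satisfies $\prod_{k\in N}(1-\delta_k)=r_j$.

*Rational inputs.* The roots can be left in symbolic form. Suppose that in step 3 all the $w_j(E)$ lie in $(0,1)$. Then $\mathcal S(\vec x)=cE^{|P|}=E$, so $\vec x$ is a NE if and only if $E\in V$. Thus step 3 only compares $E$ with thresholds $b$, which is done by comparing the rational number $c\,b^{|P|-1}$ with $1$. The running time is therefore polynomial in the bit length of the input as well.

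*Zero risks.* A player with $p_i=0$ strictly prefers not to invest. By (3), so does a player with $r_i=2$, so we may assign her that threshold without changing the NE. A player with $\delta_i=0$ affects nobody, so we first solve the game without such players. At a NE of the smaller game with overall safety $t$, her best responses are $\{0\}$, $[0,1]$ or $\{1\}$ according as $t<r_i$, $t=r_i$ or $t>r_i$. Cutting the output segments at these values of $t$ describes all NE by polynomially many connected sets, each the product of a point or segment with a cube.

### 3.2 A Single Sweep and the Number of Equilibria

Lemma 1 suggests searching over $t$ instead of over patterns. The $2n$ thresholds cut $(0,\infty)$ into at most $2n+1$ intervals, which we call *cells*. The pattern of $\vec\xi(t)$ is constant in the interior of a cell, and $F$ is continuous. Hence $F(t)=c\,t^m$ on the whole cell, where $m$ is the number of intervals $[\ell_i,r_i]$ that contain the cell.

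**Theorem 3** *For an $n$-player uniform transfer IDS game with positive parameters:*

*(a) The fixed points of $F$ can be listed, as points and intervals, in $O(n\log n)$ operations, root extractions included. Each fixed point gives its NE in $O(n)$ further operations.*

*(b) The NE are totally ordered coordinatewise and form at most $2\lfloor n/2\rfloor+1$ connected components. For every $n$, some game attains this bound.*

*Proof.* (a) Sort the thresholds and visit the cells from left to right, starting with $m=0$ and $c=\prod_i(1-\delta_i)$. On passing $\ell_i$, add one to $m$ and divide $c$ by $\ell_i$. On passing $r_i$, subtract one from $m$ and multiply $c$ by $r_i$. In each cell, solve $c\,t^{m-1}=1$ in $O(1)$ operations and keep the solutions that lie in the cell. Equation (2) converts a fixed point into its NE.

(b) The order is total because every $\xi_i$ is nondecreasing. Since $\vec\xi$ and $\mathcal S$ are continuous, the components of the set of NE correspond to those of $\{t:F(t)/t=1\}$.

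Call a component of $\bigcup_i[\ell_i,r_i]$ *crowded* if it contains the intervals of at least two players. There are at most $\lfloor n/2\rfloor$ crowded components. On each of them $m\ge1$, so $F(t)/t$ is nondecreasing. The rest of $(0,\infty)$ consists of at most $\lfloor n/2\rfloor+1$ intervals. On each of these $m\le1$, so $F(t)/t$ is nonincreasing. A monotone function on an interval equals $1$ on a connected set, and the bound follows.

To attain the bound for $n=2k$, fix $u\in(0,1)$ and let every $\delta_i=1-u^2$. For $h=1,\dots,k$, choose the costs of two players so that $r_i=u^{4h-3}$ and hence $\ell_i=u^{4h-1}$. Taking $u$ near $1$ and the $p_i$ small meets the constraint $p_i+\sum_{j\ne i}\delta_j<1$ imposed in [6].

At $t=u^{4h}$, for $0\le h\le k$, the first $h$ pairs do not invest and the others do, so $F(t)=t$. At $t=u^{4h-2}$, for $1\le h\le k$, the first $h-1$ pairs do not invest, both players of pair $h$ have $e_i=u$, and the others invest, so again $F(t)=t$. These $2k+1$ fixed points are isolated, because $m$ is always $0$ or $2$.

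For $n=2k+1$, add a player with $r_i<\prod_{j=1}^n(1-\delta_j)$. By (3) she always strictly prefers to invest, so she does not change the NE of the others. ∎

## Footnotes

¹ The pseudocode printed in [6] does not explicitly move the players of $N$ back into $P$ between rounds of the outer loop. Its step 3(b), which orders $k$ players in round $k$, shows that this is intended, and we read it so. The expression $w_j(t)$ is written there as $((p_j/R_j)t-(1-\delta_j))/\delta_j$, with $R_j=C_j/L_j$.
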